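# The Generalized Linear Complementarity Problem: Sharp Bounds for Column Sufficient Matrices Beyond Class Z

Claude

*Autonomous unpublished manuscript*

**Abstract.** When its matrix is a column sufficient vertical block Z-matrix, the Generalized Linear Complementarity Problem (GLCP) has a convex solution set and can be solved by linear programming. We determine how far the Z hypothesis can be relaxed. Let the matrix be column sufficient with $m$ rows, of which at most $p$ have a positive off-diagonal entry. A nonempty solution set is always contractible, and it is convex if $p\le1$. For $k=\lfloor p/2\rfloor\ge1$ and $m\ge4k$, the worst-case number of convex pieces lies between $(m/3k)^k$ and $(48m/k)^k$. For rational data of length $L$, a linear function can be minimized over the solutions in time $L^{O(p+1)}$. This problem is NP-hard when $p$ is unrestricted, and under the Exponential Time Hypothesis the exponent must grow linearly with $p$. The lower bounds hold even for sufficient matrices. For $p=0$ all possible solution sets are described.

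**Key words:** Complementarity problems, Z-matrices, sufficient matrices, solution sets, lower bounds

## 1. Introduction

Two classical conditions on a square matrix simplify the linear complementarity problem (LCP). The Z sign pattern reduces it to a linear program, and column sufficiency makes its solution set convex. The second fact does not depend on the first [6]. We show that for the generalized linear complementarity problem (GLCP) it does, and we measure what is lost as the sign pattern is violated in more and more rows.

Let $N$ be an $m\times n$ *vertical block matrix* of type $(m_1,\dots,m_n)$. Thus its rows are divided into blocks $N^1,\dots,N^n$, and $N^j$ has $m_j\ge1$ rows. Let $q\in R^m$ be divided in the same way. The problem GLCP$(q,N)$ of Cottle and Dantzig [5] asks for $z\in R^n$ with

$$Nz+q\ge0,\qquad z\ge0,\tag{1}$$

$$z_j\prod_{i=1}^{m_j}(N^jz+q^j)_i=0\qquad(j=1,\dots,n).\tag{2}$$

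Motivated by their generalized Leontief model [7], Ebiefung and Kostreva [8] studied the case of a vertical block Z-matrix. They showed that a nonempty feasible region then has a least element, which is a solution and is found by minimizing any positive cost vector. They also showed that such a matrix is column sufficient exactly when all its solution sets are polyhedral [8, Theorem 5]. They asked for a complete geometric description in this case.

It is natural to try to remove the Z hypothesis from their Theorem 5. Suppose that $N$ is column sufficient and that $p$ of its rows violate the Z sign pattern. We prove the following.

* The equivalence with convexity survives for $p=1$. It fails for a $4\times3$ matrix with two positive entries.
* For fixed $p\ge2$, the solution set consists of $\Theta(m^{\lfloor p/2\rfloor})$ convex pieces in the worst case. This order is attained even by solution sets that are polygonal arcs. A nonempty solution set is contractible for every $p$.
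* For rational data of length $L$, the whole solution set can be computed in time $L^{O(p+1)}$. Minimizing $z_1+\dots+z_n$ over it is NP-hard for unrestricted $p$, and requires time $L^{\Omega(p)}$ under the Exponential Time Hypothesis (ETH). Unconditionally, a linear programming description of its convex hull can require $2^{\Omega(\sqrt m)}$ inequalities.
* For $p=0$, the nonempty solution sets are exactly the nonnegative translates of cones spanned by nonnegative vectors with disjoint supports. This gives a description of the kind asked for in [8].

The square case of the convexity theorem is due to Cottle, Pang and Venkateswaran [6]. Gowda [12] and Yadav and Palpandi [23] obtain convexity for other extensions of the LCP, using sufficiency conditions adapted to those extensions. Mohan, Neogy and Sridhar [18] study the GLCP through an equivalent square problem, and Mohan and Neogy [17] extend the least element method to hidden Z-matrices. The case $p=0$ is related to the fixed point theory of convex monotone maps [1]. Our contractibility proof adapts the weak univalence method for proving connectedness [13], [9, Section 3.6]. We know of no earlier bounds on the solution set in terms of $p$.

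Section 2 fixes the terminology. The structure of the solution set and the upper bounds are obtained in Section 3. Section 4 contains the examples and lower bounds, and Section 5 concludes.

## 2. Definitions and Notation

Rows of $N$ are distinguished by their position. For a row $a$ put $w_a(z)=az+q_a$. The row is *tight* at $z$ if $w_a(z)=0$. Let $F_j(z)$ be the minimum of $w_a(z)$ over the rows of block $j$. If $T$ is the polyhedron (1), the solution set is

$$S=S(q,N)=\{z\in T: z_jF_j(z)=0,\ j=1,\dots,n\}.$$

It is a union of faces of $T$. We write $S_t=S\cap[0,t]^n$. The vector of ones is $e$, and the $j$th unit vector is $e_j$. The maximum norm and its induced matrix norm are both denoted by $\|\cdot\|$.

DEFINITION 1. A square matrix $M$ is *column sufficient* if, whenever the products $x_i(Mx)_i$ are all nonpositive, they are all zero. It is *sufficient* if $M$ and $M^T$ are column sufficient. For $\kappa\ge0$, it belongs to the class $P_*(\kappa)$ of [15] if

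$$(1+4\kappa)\Sigma_++\Sigma_-\ge0$$

for every $x$. Here $\Sigma_+$ and $\Sigma_-$ are the sums of the positive and of the negative products $x_i(Mx)_i$.

Matrices in $P_*(\kappa)$ are column sufficient, and $P_*(0)$ is the class of positive semidefinite matrices.

DEFINITION 2. A *representative submatrix* of $N$ is formed by selecting one row from each block. As in [8], $N$ is column sufficient, or sufficient, if all its representative submatrices are. Membership of $N$ in $P_*(\kappa)$ is defined in the same way.

DEFINITION 3. A row $a$ of block $j$ is *ordinary* if $a_l\le0$ for all $l\ne j$, and *exceptional* otherwise. A vertical block Z-matrix is one with no exceptional rows.

DEFINITION 4. The *number of convex pieces*, $\nu(S)$, is the least number of convex sets whose union is $S$.

DEFINITION 5. A *box* is a set $Q=\prod_j[\alpha_j,\beta_j]$ with $0\le\alpha_j\le\beta_j<\infty$. For a map $G:R^n\to R^n$, let $\mathrm{SOL}(Q,G)$ be the set of $z\in Q$ such that, for all $j$,

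$$z_j>\alpha_j\Rightarrow G_j(z)\le0,\qquad z_j<\beta_j\Rightarrow G_j(z)\ge0.$$

Equivalently, $(y_j-z_j)G_j(z)\ge0$ for all $y\in Q$ and all $j$. A point $c\in Q$ is *well inside* $Q$ if, for each $j$, we have $c_j<\beta_j$ and either $\alpha_j<c_j$ or $\alpha_j=0$.

## 3. Matrix and Solution Set Properties

We first record what column sufficiency says about individual rows.

LEMMA 1. *Let $N$ be column sufficient.*

*(a) Suppose that each block $j$ with $x_j\ne0$ has a row $a$ with $x_j(ax)\le0$. Then $x_j(ax)\ge0$ for every $j$ and every row $a$ of block $j$.*

*(b) If $z,z'\in R^n$ and $(z_j-z'_j)(F_j(z)-F_j(z'))\le0$ for all $j$, then equality holds for all $j$.*

*(c) If $z,z'\in S$ and $z_j>z'_j$, then block $j$ has a row tight at $z$, and every such row is tight at $z'$. In particular, if some solution has $z_j>0$, then $F_j=0$ on $S$.*

*Proof.* (a) A row with $x_j(ax)<0$, together with the given rows of the other blocks, extends to a representative submatrix that is not column sufficient.

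(b) Put $d=z-z'$. In block $j$ take a row $a$ attaining $F_j(z)$ if $d_j>0$, and one attaining $F_j(z')$ if $d_j<0$. In both cases

$$d_j(ad)\le d_j(F_j(z)-F_j(z'))\le0.$$

By (a), the left side is nonnegative.

(c) Two solutions satisfy the hypothesis of (b). By the preceding paragraph, (a) applies to $d=z-z'$. Since $z_j>0$, block $j$ has a row tight at $z$. Any such row satisfies $0\le ad=-w_a(z')\le0$. The last assertion follows because a solution with positive $j$th coordinate has $F_j=0$ by definition. □

For $\varepsilon\ge0$ put $F^\varepsilon(z)=F(z)+\varepsilon z$. When $\varepsilon>0$, Lemma 1(b) gives

$$(z_j-z'_j)(F^\varepsilon_j(z)-F^\varepsilon_j(z'))\le0\ \text{ for all }j\quad\Longrightarrow\quad z=z'.\tag{3}$$

Let $\Pi$ be the projection onto a box $Q$, and consider Robinson's normal map [20],

$$H_\varepsilon(y)=F^\varepsilon(\Pi y)+y-\Pi y.$$

The maps $\Pi$ and $z\mapsto z-F^\varepsilon(z)$ are mutually inverse homeomorphisms between $H_\varepsilon^{-1}(0)$ and $\mathrm{SOL}(Q,F^\varepsilon)$.

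LEMMA 2. *Let $N$ be column sufficient and let $Q$ be a box.*

*(a) For $\varepsilon>0$, the map $H_\varepsilon$ is a homeomorphism of $R^n$. Hence $\mathrm{SOL}(Q,F^\varepsilon)$ is a single point.*

*(b) If some $c\in S$ is well inside $Q$, then $\mathrm{SOL}(Q,F)=S\cap Q$.*

*Proof.* (a) Both $(\Pi y)_j$ and $(y-\Pi y)_j$ are nondecreasing functions of $y_j$. So if $H_\varepsilon(y)=H_\varepsilon(y')$, then (3) gives $\Pi y=\Pi y'$, and therefore $y=y'$. By invariance of domain, $H_\varepsilon$ is an open map. It differs from the identity by a bounded map, so its image is also closed.

(b) The inclusion $S\cap Q\subseteq\mathrm{SOL}(Q,F)$ is clear. If $z\in\mathrm{SOL}(Q,F)$, then

$$(z_j-c_j)F_j(z)\le0\le(z_j-c_j)F_j(c)\qquad(j=1,\dots,n).$$

By Lemma 1(b), both sides vanish. Thus $F_j(z)=0$ when $z_j\ne c_j$. When $z_j=c_j$, we have $z_j<\beta_j$, so $F_j(z)\ge0$. In that case $F_j(z)>0$ forces $c_j=\alpha_j$, and hence $z_j=0$. □

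THEOREM 1. *If $N$ is column sufficient and $c\in S$, then $S$ is contractible, and so is $S_t$ for every $t>\|c\|$.*

*Proof.* Take $Q=[0,t]^n$. By Lemma 2(b), the set $X=H_0^{-1}(0)$ is homeomorphic to $S_t$, a finite union of polytopes. Hence $X$ is a retract of an open set $U\subseteq R^n$.

Since $H_0$ is proper, there is $\delta>0$ such that $\|H_0(y)\|\le2\delta$ implies $y\in U$. For $\varepsilon=\delta/t$ we have $\|H_\varepsilon(y)-H_0(y)\|\le\delta$ for all $y$. Consequently

$$X\subseteq H_\varepsilon^{-1}([-\delta,\delta]^n)\subseteq U.$$

The middle set is homeomorphic to a cube, and $X$ is a retract of it. So $S_t$ is contractible.

Every compact subset of $S$ lies in some $S_t$. Hence $S$ is path connected and has trivial homotopy groups. Being triangulable, it is contractible. □

For the rest of this section, fix $t$ so large that every nonempty face of $T$ has a relative interior point in $[0,t)^n$. Since $S$ is a union of faces, this has two consequences. An affine function that vanishes on $S_t$ vanishes on $S$. Also, $S\cap[0,t)^n$ is dense in $S_t$.

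The next lemma is the main step. It shows that a block can need different tight rows at different solutions only if its own variable is constant on $S$.

LEMMA 3. *Let $N$ be column sufficient, let $z_j$ be nonconstant on $S$, and let $\theta$ be its maximum on $S_t$. There is a point $c\in S_t$ with $c_j=\theta$ that is a limit of solutions with smaller $j$th coordinate. For any such $c$, block $j$ has a row tight at $c$, and every such row is tight on all of $S$.*

*Proof.* The set $\{z\in S_t:z_j=\theta\}$ is a nonempty, closed, proper subset of the connected set $S_t$. It is therefore not open in $S_t$, which gives $c$. Since $\theta>0$, block $j$ has a row tight at $c$. Let $a$ be any such row.

Let $z\in S_t$. Choose $z'\in S$ with $z'_j<\theta$, so close to $c$ that $z'_l<z_l$ whenever $c_l<z_l$. We check that

$$x=2c-z-z'$$

satisfies the hypothesis of Lemma 1(a).

If $x_l>0$, then $c_l>0$. Block $l$ has a row $b$ tight at $c$, and $bx=-w_b(z)-w_b(z')\le0$.

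If $x_l<0$, then either $z_l>\max(c_l,z'_l)$ or $z'_l>c_l\ge z_l$. In both cases one of the three solutions has strictly the largest $l$th coordinate. By Lemma 1(c), some row $b$ of block $l$ is tight at all three, and $bx=0$.

Now $x_j>0$, so Lemma 1(a) gives $0\le ax=-w_a(z)-w_a(z')$. Thus $w_a$ vanishes on $S_t$, and hence on $S$. □

We now bring in the sign pattern.

LEMMA 4. *Let $N$ be column sufficient and let $d\in R^n$ have support $I$. Suppose that each block $l\in I$ has an ordinary row $a^l$ with $a^ld=0$.*

*(a) For $l\in I$ we have $a^l|d|=0$ and $N^l|d|\ge0$.*

*(b) Every ordinary row of a block $j\notin I$ is zero in the columns indexed by $I$.*

*Proof.* Since $a^l$ is ordinary, $a^l|d|\le\operatorname{sign}(d_l)\,a^ld=0$. Lemma 1(a), applied to $|d|$, gives (a).

An ordinary row $a$ of a block $j\notin I$ is nonpositive on $I$. If it is not zero there, then $a|d|<0$. For small $\delta>0$, the vector $x=|d|+\delta e_j$ then has $ax<0$ and $a^lx\le0$ for all $l\in I$. This contradicts Lemma 1(a). □

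THEOREM 2. *Let $N$ be column sufficient with $m$ rows, of which $p$ are exceptional, and let $S\ne\emptyset$. Then*

$$\nu(S)\le2^{p+1}\binom{m}{\lfloor p/2\rfloor}.$$

*If $p\le1$, then $S$ is a convex polyhedron.*

*Proof.* Fix $c\in S$. Let $V$ be the set of indices $l$ for which $z_l$ is nonconstant on $S$. For $l\in V$, Lemma 3 provides a row $a^l$ of block $l$ that is tight on $S$. Put

$$J=\{j\notin V:c_j>0\},\qquad K=\{d: d_j=0\ (j\notin V),\ a^ld=0\ (l\in V)\},$$

and let $P=T\cap(c+K)$. Then $S\subseteq P$, and on $P$ complementarity holds in every block outside $J$. Therefore

$$S=\{z\in P:F_j(z)=0\text{ for all }j\in J\}.\tag{4}$$

If $J=\emptyset$, we are done. Otherwise let $\mathcal A$ be the set of rows of the blocks in $J$, and put $\pi(z)=(w_a(z))_{a\in\mathcal A}$. We claim that

$$\dim\pi(c+K)\le p.\tag{5}$$

Define a subspace $K_0$ of $K$ by imposing $d_l=0$ whenever $a^l$ is exceptional, and $ad=0$ for each exceptional $a\in\mathcal A$. These are at most $p$ equations. Lemma 4(b) applies to every $d\in K_0$ and shows that $ad=0$ for the ordinary rows of $\mathcal A$ as well. This proves (5).

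Let $P'$ be the set of nonnegative vectors in $\pi(c+K)$. A choice $\sigma$ of one row from each block in $J$ defines a face $\Phi_\sigma$ of $P'$, on which the chosen coordinates vanish. By (4),

$$S=\bigcup_\sigma\bigl(P\cap\pi^{-1}(\Phi_\sigma)\bigr).\tag{6}$$

So $\nu(S)$ is at most the number of nonempty faces of $P'$.

Bounding the sum of the coordinates by a large constant turns $P'$ into a polytope with at least as many faces. This polytope has dimension $\rho\le p$ and at most $m+1$ facets. We may assume $\rho\ge1$. By the Upper Bound Theorem [16], it has no more faces than the dual of the cyclic $\rho$-polytope with $m+1$ vertices. That dual is simple and has

$$\binom{m+1-\lceil\rho/2\rceil}{\lfloor\rho/2\rfloor}+\binom{m-\lfloor\rho/2\rfloor}{\lceil\rho/2\rceil-1}\le2\binom m{\lfloor p/2\rfloor}$$

vertices, each lying in $2^\rho$ faces. The bound follows.

Finally, let $p\le1$. If some $\Phi_\sigma$ equals $P'$, then $S=P$. Otherwise $P'$ is an interval and the nonempty $\Phi_\sigma$ are end points of it. By Theorem 1, $\pi(S)$ is connected, so it is a single end point. Then $S$ equals one term of (6). □

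The convexity theorem of [8] therefore tolerates one exceptional row.

THEOREM 3. *If $N$ has at most one exceptional row, the following are equivalent:*

*(a) $N$ is column sufficient.*

*(b) For every $q$, the set $S(q,N)$ is a convex polyhedron, possibly empty.*

*Proof.* Theorem 2 gives (a)⇒(b). Suppose that a representative submatrix $M$ is not column sufficient. By [6], some LCP with matrix $M$ has two solutions with a non-solution between them. Keep its right-hand side for the rows of $M$. Choose the other entries of $q$ so large that the remaining functions $w_a$ are positive at both solutions. Then $S(q,N)$ is not convex. □

For Z-matrices the description can be made complete.

THEOREM 4. *For a nonempty set $S\subseteq R^n$, the following are equivalent:*

*(a) $S=S(q,N)$ for some $q$ and some column sufficient vertical block Z-matrix $N$.*

*(b) $S=\tilde z+\operatorname{cone}(v^1,\dots,v^r)$, where $\tilde z\ge0$, $r\ge0$, and the $v^i$ are nonzero nonnegative vectors with disjoint supports.*

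*Proof.* (a)⇒(b): Let $\tilde z$ be the least element of $T$, which is a solution [8, Theorem 2]. Let $K$ be as in the proof of Theorem 2, and put $K_+=K\cap R^n_+$. Then $S\subseteq\tilde z+K_+$.

All rows are ordinary, so Lemma 4 applies to every $d\in K$. It shows that $|d|\in K$, that $N|d|\ge0$, and that $N^j|d|=0$ for $j\in J$. By (4), $S=\tilde z+K_+$.

Since $K$ is closed under absolute values, it is closed under componentwise minima. Consider the nonzero vectors of $K_+$ with minimal support. If two of them have overlapping supports, taking their minimum shows that the supports are equal. They are then proportional, since otherwise subtracting a multiple of one from the other would give a smaller support. By induction on the support, these vectors generate $K_+$.

(b)⇒(a): Let $M$ be block diagonal. On the support of $v=v^i$ it equals $(v^Tv)I-vv^T$, and on the remaining coordinates it is the identity. This is a positive semidefinite Z-matrix. Give block $j$ two rows, with values $(M(z-\tilde z))_j$ and $z_j-\tilde z_j$.

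Suppose that all products of a representative submatrix at $x$ are nonpositive. Then $x_j=0$ wherever the unit row was selected. The products are therefore those of $M$, and they vanish. So $N$ is column sufficient.

Put $y=z-\tilde z$. Feasibility means $y\ge0$ and $My\ge0$. Since $(v^i)^TMy=0$, it forces $My=0$ on the support of $v^i$, so $y$ is a nonnegative multiple of $v^i$ there. On the other coordinates, (2) forces $y_j=0$. All such points are solutions. □

We next extend the polynomial time result of [8] to every fixed $p$, for column sufficient matrices. The proof combines an iteration of Chandrasekaran's type [3] with nested binary search, as used for contraction maps in [10]. Standard facts on linear programming, sizes of vertices and continued fraction rounding are taken from [21].

THEOREM 5. *Let $(q,N)$ be rational data of length $L$, where $N$ is column sufficient and has $p$ exceptional rows. In time $L^{O(p+1)}$ one can compute a list of polyhedra whose union is $S$. Within the same bound one can decide solvability and minimize over $S$ a linear function given as part of the data.*

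*Proof.* Call a rational number *short* if its length is bounded by a polynomial in $L$ that does not depend on $p$. The number $t$ can be taken short.

*Step 1: computing the point $z^*$ of $\mathrm{SOL}(Q,G)$, where $G=F^\varepsilon$, and $Q$ and $\varepsilon>0$ have short data.* Call $j$ *free* if $\alpha_j<\beta_j$. We use recursion on the number of free blocks that contain an exceptional row.

Suppose there are none. For a set $U$ of free indices, consider the polytope

$$\{z\in Q:\ z_j=\beta_j\ (j\in U),\ \ G_j(z)\ge0\ (j\text{ free},\ j\notin U)\}.$$

It is closed under componentwise minima. If it is nonempty, linear programming finds its least element $z^U$. For free $j\notin U$ we have $z^U_j=\alpha_j$ or $G_j(z^U)=0$, since otherwise $z^U_j$ could be lowered.

Start with $U$ equal to the set of all free indices. While some $j\in U$ has $G_j(z^U)>0$, delete $j$ from $U$. The new polytope contains the previous point, so it is nonempty. After at most $n$ deletions, $z^U=z^*$.

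Now suppose that the free block $j$ has an exceptional row. For $\theta\in[\alpha_j,\beta_j]$, let $z(\theta)$ be the solution obtained recursively after replacing the $j$th interval by $\{\theta\}$. Then $z(z_j^*)=z^*$. With $d=z(\theta)-z^*$, we have

$$d_l\bigl(G_l(z(\theta))-G_l(z^*)\bigr)\le0\quad(l\ne j),\qquad d_jG_j(z^*)\ge0.$$

By (3), $G_j(z(\theta))$ has the sign of $\theta-z_j^*$ whenever $\theta\ne z_j^*$. This permits binary search for $z_j^*$.

Let $D$ be a common denominator of the end points of $Q$. Fixing the bounds and minimizing rows that are active at $z^*$ gives a system of linear equations and inequalities whose only solution is $z^*$. Hence $Dz_j^*$ has denominator at most a short integer $\Delta$ that depends only on $N$, $q$ and $\varepsilon$. Binary search over the multiples of $1/(2D\Delta^2)$, followed by rounding, finds $z_j^*$ exactly.

Each level of the recursion multiplies $D$ by at most $2\Delta^2$, and there are at most $p\le L$ levels. So all numbers stay short, each call makes polynomially many recursive calls, and the time is $L^{O(p+1)}$.

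*Step 2: computing a point of $\mathrm{SOL}(Q,F)$, for $Q\subseteq[0,t]^n$ with short data.* Compute $z^*$ as in Step 1, and let the row $b^j$ attain $F_j(z^*)$. Minimize $r\ge0$ over those $z\in Q$ that agree with $z^*$ wherever $z^*$ is at a bound, subject to

$$w_{b^j}(z)\le r\ \text{ if }z_j^*>\alpha_j,\qquad F_j(z)\ge-r\ \text{ if }z_j^*<\beta_j.$$

This is a linear program, and $(z^*,\varepsilon t)$ is feasible for it. Its coefficients do not involve $\varepsilon$. Its value is therefore either zero or at least a short number $\delta>0$ known in advance. With $\varepsilon<\delta/t$ the value is zero, and an optimal $z$ lies in $\mathrm{SOL}(Q,F)$.

By Lemma 2(b), this routine returns a point of $S$ whenever some point of $S$ is well inside $Q$.

*Step 3: finding $V$ and the rows $a^j$.* A call with $Q=[0,t]^n$ either yields a solution or shows that $S=\emptyset$. Assume the former. Let $\theta^-$ and $\theta^+$ be the minimum and maximum of $z_j$ on $S_t$. They are coordinates of vertices of $T_t=T\cap[0,t]^n$.

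Replace the $j$th interval by $[\theta,t]$. The routine returns a solution if $\theta<\theta^+$, because $S\cap[0,t)^n$ is dense in $S_t$. It cannot do so if $\theta>\theta^+$. Binary search and rounding thus give $\theta^+$. The intervals $[0,\theta]$ give $\theta^-$ in the same way. This determines $V$ and $J$.

For $j\in V$, choose a short $\eta>0$ such that distinct $j$th coordinates of vertices of $T_t$ differ by more than $2\eta$. Call the routine with $j$th interval $[\theta^+-2\eta,\theta^+-\eta]$. By connectedness of $S_t$ and the density just used, it returns a solution $z$, and $z_j>0$.

The smallest face of $T_t$ containing $z$ lies in $S_t$. It has a vertex whose $j$th coordinate is at least $z_j$, and hence equals $\theta^+$. This vertex can serve as the point $c$ of Lemma 3. Any row of block $j$ tight at $z$ is tight at that vertex, and so may be taken as $a^j$.

*Step 4: listing the pieces.* The polyhedron $P$ is now known. By (5), each nonempty face of $P'$ is obtained by setting at most $p$ coordinates to zero. For each set $B$ of at most $p$ rows of $\mathcal A$, form

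$$P_B=\{z\in P:w_a(z)=0\ (a\in B)\}.$$

Keep $P_B$ if every block in $J$ has a row that is tight throughout $P_B$. This is tested by linear programming. By (4) and (6), the union of the polyhedra kept is $S$. □

REMARK: Column sufficiency cannot be dropped from Theorem 5 unless P = NP. In Chung's reduction [4] from SUBSET SUM, the rows are $1-z_i$ for $i\le r$, together with $b-\sum_{i\le r}a_iz_i-z_{r+1}$ and $\sum_{i\le r}a_iz_i-b-z_{r+2}$. Only the last is exceptional.

## 4. Examples and Lower Bounds

We first show that the exponent in Theorem 2 is exact.

THEOREM 6. *Let $p\ge2$, $k=\lfloor p/2\rfloor$ and $m\ge4k$. Let $\nu(m,p)$ be the maximum of $\nu(S(q,N))$ over all $q$ and all column sufficient $N$ with at most $m$ rows, at most $p$ of them exceptional. Then*

$$\Bigl(\frac m{3k}\Bigr)^k\le\nu(m,p)\le\Bigl(\frac{48m}k\Bigr)^k.$$

*The lower bound holds for a sufficient matrix with only $2k$ positive entries.*

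*Proof.* Theorem 2 gives $\nu(m,p)\le2^{2k+2}\binom mk\le16^k(3m/k)^k$.

For the lower bound, take three variables. Blocks 1 and 2 each have the single row $z_3-1$. Block 3 has the $h$ rows

$$h^2+1+i^2-2iz_1-z_2\qquad(i=1,\dots,h).$$

The representative submatrices are

$$M=\begin{bmatrix}0&0&1\\0&0&1\\-2i&-1&0\end{bmatrix}.$$

With $D=\operatorname{diag}(2i,1,1)$, both $DM$ and $D^{-1}M^T$ are skew-symmetric. Hence $M$ is sufficient.

For $l=1,\dots,h$, row $i$ of block 3 has the value $(i-l)^2$ at the point $(l,\,h^2+1-l^2,\,1)$. These $h$ points are therefore solutions. At the midpoint of two of them, $z_3=1$ and no row of block 3 is tight. So no convex subset of $S$ contains two of them.

The direct sum of $k$ copies is sufficient, has $k(h+2)$ rows and $2k$ positive entries, and has $\nu(S)\ge h^k$. Take $h=\lfloor m/k\rfloor-2\ge m/(3k)$. □

REMARK: For $k=1$ and $h=2$ we obtain a sufficient $4\times3$ matrix with two exceptional rows and a nonconvex solution set. So Theorem 3 is best possible. The argument for convexity in [8] passes to the representative submatrices without using their signs. The example shows that the signs are needed, and Theorem 3 supplies a proof that uses them.

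Sufficient matrices can in fact encode arbitrary piecewise linear computations.

DEFINITION 6. A *max-program* with inputs $x\in R^s$ and $k$ gates, where $s,k\ge1$, is a sequence of assignments

$$y_j=\max_{1\le i\le h_j}\ell_{ji}(x,y_1,\dots,y_{j-1})\qquad(j=1,\dots,k)$$

in which the $\ell_{ji}$ are affine functions with rational coefficients. Its *graph* $\Gamma\subseteq R^{s+k}$ consists of the resulting pairs $(x,y)$.

THEOREM 7. *Let a max-program and rational numbers $\kappa>0$ and $\lambda\ge1$ be given, and put $p=s+k$. In polynomial time one can construct a GLCP in variables $(u,v)\in R^p\times R^k$, and an affine bijection $\Psi:R^p\to R^{s+k}$, with the following properties.*

*(a) $N$ has type $(1,\dots,1,h_1,\dots,h_k)$, and its exceptional rows are the first $p$.*

*(b) $N$ is sufficient and belongs to $P_*(\kappa)$.*

*(c) $S=\{(u,e):u\ge0,\ \Psi(u)\in\Gamma\}$, and this set is compact.*

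*(d) Every $(x,y)\in\Gamma$ with $\|x\|\le\lambda$ satisfies $\Psi^{-1}(x,y)>0$.*

*Proof.* Let $A$ be the $k\times p$ matrix with entries $A_{jl}=j^l$, and let $A_j$ be its $j$th row. By Descartes' rule of signs, every square submatrix of $A$ is nonsingular. Put

$$W=\begin{bmatrix}I\\A\end{bmatrix},\qquad\gamma=2\,p!\,k^{p^2}.$$

Any set $B$ of $p$ rows of $W$ forms a nonsingular integer matrix $W_B$. Cramer's rule gives $\|W_B^{-1}\|\le\gamma/2$. Also $\|W\|\le\gamma/2$.

Let $\Lambda\ge1$ bound the sum of the absolute values of the coefficients of each $\ell_{ji}$, including its constant term. Put

$$\delta=\min(\kappa,\tfrac12),\qquad\eta=\frac\delta{2\gamma^3},\qquad\varepsilon=\min\Bigl(\frac\eta{\Lambda pk^p},\ \frac1{\gamma\lambda\Lambda^k}\Bigr).$$

These numbers have polynomial length. Define $\Psi(u)=(x,y)$ by

$$x_i=\frac{u_i-1}\varepsilon\quad(i\le s),\qquad y_j=-\frac{A_j(u-e)}{\varepsilon^{j+1}}\quad(j\le k).\tag{7}$$

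Its linear part is a row scaling of some $W_B$, so $\Psi$ is a bijection.

The block of $u_i$ has the single row $(A^T(v-e))_i$. The block of $v_j$ has the rows

$$\varepsilon^{j+1}\bigl(y_j-\ell_{ji}(x,y_1,\dots,y_{j-1})\bigr)\qquad(i=1,\dots,h_j),\tag{8}$$

regarded as functions of $u$ through (7).

(a) The linear part of (8) differs from $-A_j$ by a row whose entries have absolute sum at most $\varepsilon\Lambda pk^p\le\eta$. Thus every representative submatrix has the form

$$M=\begin{bmatrix}0&A^T\\-\tilde A&0\end{bmatrix},\qquad\|\tilde A-A\|\le\eta<1.$$

In particular $\tilde A>0$, which proves (a).

(b) Let $\tilde W$ be $W$ with $A$ replaced by $\tilde A$. Since $\eta\gamma\le1$, each $\tilde W_B$ is nonsingular with $\|\tilde W_B^{-1}\|\le\gamma$, and $\|\tilde W\|\le\gamma$. Let $X,X'$ be $W,\tilde W$ in either order. We claim that for every $u\in R^p$ there is $u'\in R^p$ with

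$$|(X'u')_i-(Xu)_i|\le\delta\,|(Xu)_i|\qquad\text{for all }i.\tag{9}$$

Let $B$ index the $p$ coordinates of $Xu$ that are smallest in absolute value, and put $\mu=\|X_Bu\|$. Then $\|u\|\le\gamma\mu$. Define $u'$ by $X'_Bu'=X_Bu$. Then $\|u'-u\|\le\gamma^2\eta\mu$, and

$$\|X'u'-Xu\|\le(\gamma^3+\gamma)\eta\mu\le\delta\mu.$$

For $i\in B$ the left side of (9) is zero. For $i\notin B$ we have $\mu\le|(Xu)_i|$. This proves (9).

The products of $M$ at $(u,v)$ are the numbers $b_i(\tilde Wu)_i$, where $b=(A^Tv,-v)$. Note that $b^TW=0$. Apply (9) with $X=\tilde W$ and $X'=W$. Then

$$0=b^TWu'\le(1+\delta)\Sigma_++(1-\delta)\Sigma_-.$$

Since $(1+\delta)/(1-\delta)\le1+4\kappa$, we obtain $M\in P_*(\kappa)$.

The products of $M^T$ are the numbers $b_i(Wu)_i$, where now $b=(-\tilde A^Tv,v)$ and $b^T\tilde W=0$. Exchanging $X$ and $X'$ gives $M^T\in P_*(\kappa)$. So $M$ is sufficient.

(d) If $(x,y)\in\Gamma$ and $\|x\|\le\lambda$, then $\|(x,y)\|\le\lambda\Lambda^k$. By (7), $\|u-e\|\le(\gamma/2)\varepsilon\lambda\Lambda^k\le1/2$.

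(c) Since $A^T$ has independent columns, $F(u,v)=0$ holds exactly when $v=e$ and $\Psi(u)\in\Gamma$. By (d), there is a solution with all coordinates positive. Lemma 1(c) then shows that $F=0$ on $S$, which gives the formula for $S$. Finally, $u\ge0$ and any one row (8) bound $u$, because that row has negative coefficients in all the variables $u_i$. □

REMARK: The value $\kappa=0$ cannot be allowed, because $S$ is convex when all representative submatrices are positive semidefinite. To see this, let $z,z'\in S$ and $d=z-z'$. In each block with $d_j\ne0$, select a row tight at both points, using Lemma 1(c). Every completion to a representative $M$ has $d^TMd=0$, so $Md=-M^Td$. The right side does not depend on the completion. Hence, in a block with $d_j=0$, all rows have the same value $ad$. So $F_j$ is affine on the segment from $z$ to $z'$, and this segment lies in $S$.

The first consequence of Theorem 7 is that the order of growth in Theorem 6 occurs already for one-dimensional solution sets. We use the familiar device of composing zigzag maps; compare [2, 22].

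THEOREM 8. *For all $r\ge1$, $h\ge2$ and $\kappa>0$, there is a GLCP whose solution set is a polygonal arc with at least $h^r$ convex pieces. Its matrix is sufficient, belongs to $P_*(\kappa)$, and has fewer than $r(h+3)$ rows, of which $2r$ are exceptional.*

*Proof.* Let $\varphi:[0,1]\to[0,1]$ take the values $0,1,0,1,\dots$ at $0,1/h,\dots,1$ and be affine in between. Separating its upward and downward bends writes $\varphi$ as a difference of two convex functions with $h+1$ affine pieces in total. Thus $2(r-1)$ gates compute the iterates $\varphi(x),\dots,\varphi^{r-1}(x)$ as differences of gates. Add a last gate that applies to $\varphi^{r-1}(x)$ a convex function with $h$ pieces and bends at $1/h,\dots,(h-1)/h$.

Let $x\in(0,1)$ be a multiple of $h^{-r}$, and let $i$ be least such that $h^ix$ is an integer. Near $x$, the map $\varphi^{i-1}$ is affine and nonconstant. Its value at $x$ is one of $1/h,\dots,(h-1)/h$. Some gate therefore bends at $x$. Hence $\Gamma$ has $h^r$ maximal segments over $[0,1]$.

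Apply Theorem 7 with $s=1$, $k=2r-1$ and $\lambda=1$, decreasing $\kappa$ to a rational number if necessary. The matrix has $r(h+3)-1$ rows. The solution set is affinely isomorphic to a compact subset of $\Gamma$ containing these segments. It is connected by Theorem 1, so it is an arc. □

For a Z-matrix, the solution of least sum is the least element, and one linear program finds it. The next theorem shows what happens beyond class Z. ETH is the assertion that, for some $\alpha>0$, 3-SAT with $r$ variables has no $O(2^{\alpha r})$ algorithm. The passage through a sum problem with few summands follows the approach of [19].

THEOREM 9. *Fix a rational $\kappa>0$. An instance consists of rational data $(q,N)$ with $N$ sufficient and in $P_*(\kappa)$, one solution of GLCP$(q,N)$, and a rational $\tau$. The question is whether some solution has $e^Tz\le\tau$.*

*(a) This problem is NP-hard, even when every block has at most two rows.*

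*(b) Under ETH there is $c>0$ such that, for every sufficiently large fixed $p$, instances of length $L$ with at most $p$ exceptional rows cannot be decided in time $O(L^{cp})$.*

*Proof.* Let $X_1,\dots,X_s$ be finite nonempty sets of integers, and let $b$ be an integer. We encode the question whether $\sum_ix_i=b$ for some choice of $x_i\in X_i$.

The first gate is $y_1=0$. For each $i$ take the two gates

$$f_i=\max_{a\in X_i}(2ax_i-a^2),\qquad g_i=\max_{a\in X_i,\ \pm}\bigl(2ax_i-a^2\pm(x_i-a)\bigr).$$

Since $2ax_i-a^2=x_i^2-(x_i-a)^2$, the first maximum is attained at an element of $X_i$ nearest to $x_i$. Hence $g_i-f_i\ge\operatorname{dist}(x_i,X_i)$. If $x_i\in X_i$, then $f_i=g_i=x_i^2$, because $|d|\le d^2$ for integers $d$.

The last gate, with index $k=2s+2$, is

$$y_k=\Bigl|\sum_ix_i-b\Bigr|+\sum_i(g_i-f_i).$$

It is nonnegative, and it vanishes exactly when $x$ is a valid choice. Apply Theorem 7 with $\lambda$ bounding the absolute values of all elements of the $X_i$. The matrix has $p=3s+2$ exceptional rows. Evaluating the program at $x=0$ gives a solution.

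Since $A_1=e^T$ and $y_1=0$, we have $e^T(u-e)=0$ on $S$. The vector $\omega=(k^p+1)e-A_k^T$ is positive. By (7), every solution satisfies

$$\omega^Tu+e^Tv=\tau+\varepsilon^{k+1}y_k,\qquad\text{where }\tau=\omega^Te+k.$$

So a valid choice exists if and only if some solution has cost at most $\tau$.

To make all cost coefficients equal to one, put $D=\operatorname{diag}(\omega,e)$. Use the variables $z=D(u,v)$ and divide the rows of block $j$ by $D_{jj}$. A representative $M$ becomes $D^{-1}MD^{-1}$. This preserves its sign pattern, its sufficiency and its membership in $P_*(\kappa)$.

(a) The sets $X_i=\{0,a_i\}$ give SUBSET SUM. Before applying Theorem 7, split each gate into a chain of maxima of at most two terms. The argument is unchanged, with larger $k$ and $p$.

(b) Assume ETH. By the sparsification lemma [14] and the standard reduction from 3-SAT, there is $\alpha>0$ such that SUBSET SUM with $r$ numbers of $O(r)$ bits has no $O(2^{\alpha r})$ algorithm.

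Given $p\ge5$, put $s=\lfloor(p-2)/3\rfloor$, so that $p\le7s$. Divide the numbers into $s$ nearly equal groups, and let $X_i$ be the set of subset sums of group $i$. The resulting GLCP has at most $p$ exceptional rows. Its length and construction time are at most $2^{\beta r/s}\operatorname{poly}(r)$, where $\beta$ is an absolute constant.

If $cp\ge1$, an $O(L^{cp})$ algorithm would solve SUBSET SUM in time $2^{7\beta cr}\operatorname{poly}(r)$. This is impossible for $c<\alpha/(7\beta)$. □

For linear programming descriptions of the solutions, no complexity assumption is needed.

THEOREM 10. *For each $\kappa>0$ and for arbitrarily large $m$, there are a sufficient $N\in P_*(\kappa)$ with $m$ rows and a vector $q$ with the following property. Every polyhedron that maps affinely onto $\operatorname{conv}S(q,N)$ has $2^{\Omega(\sqrt m)}$ facets.*

*Proof.* Apply Theorem 7, with $\lambda=1$, to the gates $|x_i|$, $|x_i-1|$, $|x_i-\frac12|$ for $i\le s$, and $|x_i-x_l|$ for $i<l\le s$. Then $m=O(s^2)$. The function

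$$\sum_i\bigl(|x_i|+|x_i-1|-|x_i-\tfrac12|-\tfrac12\bigr)=\sum_i\operatorname{dist}(x_i,\{0,1\})$$

is affine in the gates and nonnegative on $S$. It defines a face of $\operatorname{conv}S$, namely the convex hull of the $2^s$ solutions with $x\in\{0,1\}^s$. The coordinates $|x_i-x_l|$ map this face onto the cut polytope of the complete graph on $s$ vertices. By [11], every polyhedron that maps onto that polytope has $2^{\Omega(s)}$ facets. □

Our last example shows that "contractible" in Theorem 1 cannot be strengthened to "homeomorphic to a convex set".

EXAMPLE. Attach variables $u_1,u_2,u_3$ to the vertices of a triangle. Attach $v_j$ to the edge joining vertices $j$ and $j+1$, with indices modulo 3. The block of $u_i$ has the row $v_{i-1}+v_i-2$. The block of $v_j$ has the rows $v_j-u_j$ and $v_j-u_{j+1}$.

A representative submatrix selects an end $\sigma(j)$ of each edge $j$. Its products are nonpositive when

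$$u_i(v_{i-1}+v_i)\le0,\qquad v_j^2\le v_ju_{\sigma(j)}\qquad\text{for all }i,j.$$

If $v_j\ne0$, then $u_{\sigma(j)}$ has the sign of $v_j$. The other edge $j'$ at $\sigma(j)$ must then carry the opposite sign, so $\sigma(j')$ is its other end. Going around the triangle reverses the sign of $v_j$ three times, which is impossible. Hence $v=0$, all products vanish, and $N$ is column sufficient.

The vector of ones is a solution, so $F=0$ on $S$ by Lemma 1(c). This means that $v=e$ and $\max(u_j,u_{j+1})=1$ for all $j$. Two of the $u_i$ equal one, and the third lies in $[0,1]$. Thus $S$ consists of three segments with a common end point.

## 5. Conclusions

For a column sufficient vertical block matrix, the number $p$ of rows violating the Z sign pattern governs both the geometry and the complexity of the solution set. A nonempty solution set is a translated cone with disjointly supported generators when $p=0$, and it is convex when $p=1$. For fixed $p\ge2$ it has $\Theta(m^{\lfloor p/2\rfloor})$ convex pieces in the worst case, while remaining contractible. Linear optimization over it takes polynomial time for each fixed $p$, and under ETH the degree of the polynomial must be of order $p$.

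The lower bounds persist in $P_*(\kappa)$ for every $\kappa>0$, whereas solution sets are convex for $\kappa=0$. Two questions are left open. One is the best constant in the exponent of Theorem 5. The other is which contractible polyhedra occur, up to homeomorphism, as solution sets for column sufficient matrices.
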